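\documentclass[12pt]{article}

\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[paper=a4paper,top=2cm,left=2cm,right=2cm,foot=1cm,bottom=4cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sos}{\operatorname{sos}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\BSR}{\mathrm{BSR}}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{remark}[Thm]{Remark}

\begin{document}

\title{One Square Is Enough: The SOS Rank of a Biquadratic Form Can Fall from Nearly Maximal to Linear}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adding one square to a sum-of-squares (SOS) biquadratic form raises its SOS rank by at most one. We ask how far it can lower the rank, and show that almost all of the largest possible rank can be lost.

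For every $\varepsilon>0$ and all $m\ge n\ge n_0(\varepsilon)$, we construct an $m\times n$ SOS biquadratic form $P$ with
\[
\sos(P)\ge\Bigl(\frac1{\sqrt2}-\varepsilon\Bigr)mn
\qquad\text{and}\qquad
\sos(P+x_1^2y_1^2)=O(m/\varepsilon^2).
\]
The constant $1/\sqrt2$ cannot be raised, and the order $m$ cannot be lowered. Over all formats, the largest SOS rank that one added square can bring down to at most $r$ is $\Theta(r^2)$.

For fixed $n\ge3$, one square can take the rank from at least $\lceil n/2\rceil m-O_n(1)$ to at most $m+O_n(1)$. For $n=3$ and even $m$, an explicit form goes from rank $2m-1$ to rank $m$.
\end{abstract}

\section{Introduction}

Let $x\in\R^m$ and $y\in\R^n$. An $m\times n$ \emph{biquadratic form} is a real polynomial $P(x,y)$ that is homogeneous of degree two in $x$ and of degree two in $y$. We call $P$ \emph{SOS} if $P=f_1^2+\dots+f_r^2$ with real bilinear forms $f_k$. The least such $r$ is the \emph{SOS rank} $\sos(P)$, and $\BSR(m,n)$ is its maximum over $m\times n$ SOS forms. The following facts are known.

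\begin{itemize}
\item $\BSR(m,2)=m+1$ for $m\ge2$ \cite{BPSV19}, and $\BSR(m,3)=2m$ for $m\ge3$ \cite{BDZ26}.
\item $\BSR(m,n)$ is at least the Zarankiewicz number $z(m,n)$ \cite{CQX26}. Refinements with binomial squares appear in \cite{LQ26,OQY26}.
\item A dimension count gives $\BSR(n,n)\ge(1-1/\sqrt2-o(1))n^2$ \cite[Theorem 1.3]{BDZ26}.
\item The squares in a shortest representation come from bilinear forms whose pairwise products are linearly independent \cite{CLR95}. Hence (see also \cite[Proposition 2.1]{BDZ26})
\begin{equation}\label{eq:max}
\BSR(m,n)\le\sqrt{m(m+1)n(n+1)/2}.
\end{equation}
\end{itemize}

Xu, Cui and Qi \cite{XCQ26} proved $\BSR(4,3)\ge8$ by adding one square to a form of SOS rank $7$. They remark that the outcome is sensitive to the choice of the square. Indeed, their results also show that adding a missing term $x_i^2y_j^2$ to the same form lowers the rank to at most $6$. The upward change is never more than one. The downward change has no evident limit, which leads to the question of this paper:
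\begin{quote}
\emph{If $P$ is SOS and $\ell$ is bilinear, how much smaller than $\sos(P)$ can $\sos(P+\ell^2)$ be?}
\end{quote}
We have not found this question studied before.

Our main result (Theorem~\ref{thm:main}) is that for every even $d\ge10$ and all $m\ge n\ge5d^4$ there is an $m\times n$ SOS form $P$ with
\[
\sos(P)\ge\Bigl(\frac1{\sqrt2}-\frac6d\Bigr)mn,\qquad \sos(P+x_1^2y_1^2)\le7d^2m .
\]
Thus a change in \textbf{one coefficient} can take the rank from nearly the bound \eqref{eq:max} to a linear function of $m$. In particular, the largest drop caused by one square is asymptotic to $\BSR(m,n)$ as $\min\{m,n\}\to\infty$. The linear order is also optimal: if $r=\sos(P+\ell^2)$, then $\sos(P)\le r\min\{r,m,n\}$ (Proposition~\ref{prop:limit}).

The same construction shows how much the splitting argument of \cite{XCQ26} depends on its hypothesis. There a form is called \textbf{$y$-deficient} if some variable $y_j$ occurs only in terms $x_i^2y_j^2$. Setting that variable to zero lowers the rank by at most $m$. If the variable occurs in a single cross term as well, the loss can be $(1/\sqrt2-o(1))mn$ (Corollary~\ref{cor:cross}).

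Our rank lower bounds use real zeros to force a unique Gram matrix, as in the work of Scheiderer \cite{Sc17} and the quadratic persistence method of \cite{BSSV22}. The new ingredients are a tensor product which keeps this rigidity while admitting an indefinite Gram matrix of linear rank, and a construction in which one monomial square does the work of many squares.

Section~2 introduces rigid forms, bounds the possible drop, and treats three columns. Section~3 builds the tensor product, and Section~4 replaces many squares by one. Section~5 proves the main theorem and a version for fixed $n$. Section~6 lists open problems.

\section{Rigid Biquadratic Forms}

We view a symmetric matrix $G$ on $\R^m\otimes\R^n$ as the quadrilinear form $G(x,y;x',y')=(x\otimes y)^\top G(x'\otimes y')$, and a bilinear form as a linear functional on $\R^m\otimes\R^n$. The \emph{partial transpose} of a quadrilinear form is
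\[
G^\Gamma(x,y;x',y')=G(x,y';x',y).
\]
It is symmetric when $G$ is. A symmetric $G$ is a \emph{Gram matrix} of $P$ if $G(x,y;x,y)=P(x,y)$. A Gram matrix of the zero form is called a \emph{relation}. We use three standard facts.
\begin{itemize}
\item $\sos(P)$ is the least rank of a positive semidefinite (PSD) Gram matrix of $P$.
\item By polarization, a symmetric $A$ is a relation if and only if $A^\Gamma=-A$. In particular, $G$ and $G^\Gamma$ represent the same form.
\item If $P(x,y)=0$, then every PSD Gram matrix of $P$ annihilates $x\otimes y$.
\end{itemize}

\begin{Def}
An SOS form $P$ is \textbf{rigid} if $A=0$ is the only relation that annihilates $x\otimes y$ for every real zero $(x,y)$ of $P$.
\end{Def}

A rigid form has exactly one PSD Gram matrix, and its SOS rank is the rank of that matrix.

Suppose that the variables are divided into blocks $x=(x^{(1)},\dots,x^{(J)})$ and $y=(y^{(1)},\dots,y^{(J)})$, with $x^{(j)}\in X_j$ and $y^{(j)}\in Y_j$. A \textbf{block form} is a sum of squares of bilinear forms of the type $\sum_j\varphi_j(x^{(j)},y^{(j)})$.

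\begin{Lem}\label{lem:block}
Let $P$ be a block form.
\begin{enumerate}
\item[(a)] A relation that annihilates $x\otimes y$ for all real zeros $(x,y)$ of $P$ is a direct sum $\bigoplus_jA_j$, where $A_j$ is a relation on $X_j\otimes Y_j$.
\item[(b)] Let $B_j:\R^n\to Y_j$ be surjective linear maps whose row spaces $V_j$ satisfy $\dim(V_i\cap V_j)\le1$ for $i\ne j$. Then the substitution $y^{(j)}=B_jy$ does not change the SOS rank of $P$.
\end{enumerate}
\end{Lem}

\begin{proof}
(a) For $i\ne j$, the form $P$ vanishes on $X_i\times Y_j$, so the relation $A$ annihilates $X_i\otimes Y_j$. Since $A^\Gamma=-A$, the block of $A$ between $X_i\otimes Y_i$ and $X_j\otimes Y_j$ vanishes too.

(b) Let $P'$ be the substituted form. Clearly $\sos(P')\le\sos(P)$. Conversely, $P'$ vanishes on $X_j\times\ker B_j$, so every bilinear form in a representation of $P'$ has the shape $\sum_j\varphi_j(x^{(j)},B_jy)$. Replace $B_jy$ by $y^{(j)}$ in these forms, and let $P''$ be the sum of their squares. Then $P''-P$ becomes zero under the substitution.

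In $P''-P$, the coefficient of a product of two variables from $x^{(j)}$ is a quadratic form in $y^{(j)}$. It is zero because $B_j$ is surjective. For $i\ne j$, the coefficient of a variable from $x^{(i)}$ times a variable from $x^{(j)}$ is an element of $V_i\otimes V_j$ whose symmetrization is zero. Such a tensor lies in $\Lambda^2(V_i\cap V_j)=0$. Hence $P''=P$.
\end{proof}

The next bound holds however many squares are added. Its proof uses the maximal rank argument of Flanders \cite{Fl62}.

\begin{Prop}[A limit on the drop]\label{prop:limit}
Let $P$ and $Q$ be $m\times n$ SOS forms with $P\le Q$ pointwise, and let $r=\sos(Q)$. Then $\sos(P)\le r\min\{r,m,n\}$.
\end{Prop}

\begin{proof}
Write $P=f_1^2+\dots+f_N^2$ with $N=\sos(P)$. The $f_k$ are linearly independent, so the values of $\mu=(f_1,\dots,f_N)$ span $\R^N$. For fixed $x$, the form $Q(x,\cdot)$ vanishes on a subspace of codimension at most $r$, and hence so does $\mu(x,\cdot)$. Thus $\rank\mu(x,\cdot)\le r$, and likewise $\rank\mu(\cdot,y)\le r$. Taking bases gives $N\le r\min\{m,n\}$.

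Now choose $\xi$ so that $\mu(\xi,\cdot)$ has maximal rank $a\le r$, and let $\mu(\xi,\eta_1),\dots,\mu(\xi,\eta_a)$ be a basis of its image. If $\mu(\xi,y)=0$, then $\mu(x,y)$ lies in this image for every $x$. Otherwise the vectors $\mu(\xi+tx,\eta_i)$ and $\mu(\xi+tx,y)=t\mu(x,y)$ would be independent for small $t\neq0$. Therefore $\R^N=\sum_{i\le a}\mu(\R^m,\eta_i)$, and $N\le r^2$.
\end{proof}

\subsection{An Example with Three Columns}

\begin{Prop}\label{prop:three}
For every even $m\ge2$ there are an $m\times3$ SOS form $P$ and a bilinear form $\ell$ with $\sos(P)=2m-1$ and $\sos(P+\ell^2)=m$.
\end{Prop}

\begin{proof}
Let $J=m/2$, take $x^{(j)},y^{(j)}\in\R^2$, and put
\[
\ell=\frac1{\sqrt J}\sum_{j=1}^Jx^{(j)}_1y^{(j)}_1,\qquad
P=\sum_{j=1}^J|x^{(j)}|^2|y^{(j)}|^2-\ell^2 .
\]
This is a block form with a Gram matrix that is an orthogonal projection of rank $4J-1$. It vanishes when $x^{(j)}=y^{(j)}=e_1$ for all $j$. A relation $A_j$ on $\R^2\otimes\R^2$ is determined by the entry $A_j(e_1,e_1;e_2,e_2)$, so it is zero if it annihilates $e_1\otimes e_1$. By Lemma~\ref{lem:block}(a), $P$ is rigid.

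Substitute $y^{(j)}=B_jy$, where the row spaces of the $B_j$ are distinct planes in $\R^3$. By Lemma~\ref{lem:block}(b), the rank of $P$ remains $2m-1$. The two-square identity gives $\sos(P+\ell^2)\le2J=m$. Equality holds because $P+\ell^2$ is positive definite in $x$ for generic $y$.
\end{proof}

For instance, the $4\times3$ form
\[
x_1^2y_2^2+x_2^2y_1^2+x_2^2y_2^2+x_3^2y_2^2+x_4^2y_2^2+x_4^2y_3^2+\tfrac12(x_1y_1-x_3y_3)^2
\]
has SOS rank $7$. Adding $\frac12(x_1y_1+x_3y_3)^2$ gives $(x_1^2+x_2^2)(y_1^2+y_2^2)+(x_3^2+x_4^2)(y_2^2+y_3^2)$, which has SOS rank $4$.

\begin{remark}
Suppose that $P(\cdot,y)$ is positive definite for some $y$, as it is in this example. Then $\sos(P+\ell^2)\ge m$ for every $\ell$. By the known values of $\BSR(m,2)$ and $\BSR(m,3)$, the drop for such forms is at most $1$ when $n=2$, and at most $m$ when $n=3$ and $m\ge3$. So within this class large drops begin with three columns, and Proposition~\ref{prop:three} is optimal to within one.
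\end{remark}

\section{Rigid Forms with Indefinite Gram Matrices of Small Rank}

In this section we construct rigid forms of nearly maximal rank that are differences of two short sums of squares. We begin with their zeros. Given four finite lists $Z_1,\dots,Z_4$ of pairs $(x,y)$, consider the following conditions on a quadrilinear form $T$, which is not assumed to be symmetric:
\[
\begin{array}{ll}
\text{(C1)}\quad T(x,y;\cdot,\cdot)=0\ \text{ for }(x,y)\in Z_1,\qquad&
\text{(C2)}\quad T(x,\cdot\,;\cdot,y)=0\ \text{ for }(x,y)\in Z_2,\\[2pt]
\text{(C3)}\quad T(\cdot,y;x,\cdot)=0\ \text{ for }(x,y)\in Z_3,&
\text{(C4)}\quad T(\cdot,\cdot\,;x,y)=0\ \text{ for }(x,y)\in Z_4.
\end{array}
\]

\begin{Def}
A finite set $Z\subset\R^b\times\R^b$ is \textbf{separating} if (C1)--(C4) with $Z_1=Z_2=Z_3=Z_4=Z$ force $T=0$.
\end{Def}

The conditions form a linear system in $T$ whose coefficients are polynomials in the points. Hence, for lists of given lengths, the property that they force $T=0$ is Zariski open. It holds for generic lists as soon as it holds for one choice.

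\begin{Lem}\label{lem:four}
Let $d\ge2$ be even and $a=d-\lfloor d/\sqrt2\rfloor$. For four generic lists of $ad$ points of $\R^d\times\R^d$, conditions (C1)--(C4) force $T=0$.
\end{Lem}

\begin{proof}
We have $2a\le d$. Also $2(d-a)^2\le d^2$, which is equivalent to
\begin{equation}\label{eq:ad}
(d-a)(d-2a)\le ad .
\end{equation}

\noindent\textbf{Three conditions on half of the space.}
Let the first argument of $T$, and the first coordinates of the points of $Z_1$, range over $\R^{d/2}$ only. We claim that for generic $Z_1,Z_3,Z_4$, each of length $ad$, conditions (C1), (C3), (C4) force $T=0$. It is enough to give one example. Take
\[
Z_1=\{(e_i,e_j):i\le d/2,\ j\le2a\},\qquad Z_4=\{(e_k,e_l):k\le a,\ l\le d\},
\]
and let $Z_3$ contain all $(e_k,e_j)$ with $k>a$ and $j>2a$, which is possible by \eqref{eq:ad}. The entry $T(e_i,e_j;e_k,e_l)$ vanishes by (C1) if $j\le2a$, by (C4) if $k\le a$, and by (C3) in the remaining case.

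Applying the claim to $T^\Gamma$ gives the same statement for (C2), (C3), (C4), with $Z_2\subset\R^{d/2}\times\R^d$.

\noindent\textbf{Combining the halves.}
Write $\R^d=X'\oplus X''$ with summands of dimension $d/2$. Choose $Z_1\subset X'\times\R^d$, $Z_2\subset X''\times\R^d$, $Z_3$ and $Z_4$ generically, so that both statements hold. Then $T$ vanishes when its first argument is in $X'$, and also when it is in $X''$. Hence $T=0$ for this choice, and therefore for a generic one.
\end{proof}

\begin{remark}
For $z=a/d$, inequality \eqref{eq:ad} reads $1-4z+2z^2\le0$. This is Shearer's threshold for the four-cycle. Lemma~\ref{lem:four} is a version, for constraints given by product vectors, of a special case of the theorem of He, Li, Sun and Zhang \cite{HLSZ19} that Shearer's bound is tight for the quantum local lemma. The method of splitting a tensor factor and then using genericity is taken from that work.
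\end{remark}

\begin{Lem}\label{lem:sep}
Let $d\ge2$ be even and $b=d^2$. There is a separating set $Z\subset\R^b\times\R^b$ with $|Z|\le(1-1/\sqrt2+3/d)\,b^2$.
\end{Lem}

\begin{proof}
Identify $\R^b$ with the quotient of $(\R^d)^{d+1}$ by its diagonal subspace. Let $\pi_0,\dots,\pi_d:\R^d\to\R^b$ be the maps induced by the $d+1$ summands. Their images span $\R^b$, and $\sum_i\pi_i=0$.

For $0\le i,j\le d$ choose lists $Z_{ij}$ of $ad$ points generically, so that Lemma~\ref{lem:four} applies to $(Z_{ij},Z_{il},Z_{kj},Z_{kl})$ whenever $i\ne k$ and $j\ne l$. Put
\[
Z=\{(\pi_ix,\pi_jy):0\le i,j\le d,\ (x,y)\in Z_{ij}\}.
\]
Suppose that $T$ satisfies (C1)--(C4) for $Z$, and let $T_{ijkl}=T(\pi_i\,\cdot,\pi_j\,\cdot\,;\pi_k\,\cdot,\pi_l\,\cdot)$. This form satisfies (C1)--(C4) for the lists $(Z_{ij},Z_{il},Z_{kj},Z_{kl})$, so it is zero if $i\ne k$ and $j\ne l$. The identity $\sum_iT_{ijkl}=0$ extends this to all indices with $j\ne l$. The identity $\sum_jT_{ijkl}=0$ then covers $j=l$. Thus $T=0$.

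Finally, with $z=1-1/\sqrt2$ we have $a\le zd+1$, so
\[
\frac{|Z|}{b^2}\le\Bigl(1+\frac1d\Bigr)^2\Bigl(z+\frac1d\Bigr)
=z+\frac{1+2z}d+\frac{2+z}{d^2}+\frac1{d^3}\le z+\frac3d .\qedhere
\]
\end{proof}

The other factor of our tensor product comes from polynomial multiplication. Identify $f\in\R^p$ and $g\in\R^q$ with real polynomials of degrees less than $p$ and $q$. Let $c_k(f,g)$ be the coefficient of $t^k$ in $f(t)g(t)$, and define
\[
M(f,g;\tilde f,\tilde g)=\sum_{k=0}^{p+q-2}k!\,c_k(f,g)\,c_k(\tilde f,\tilde g).
\]
The following fact is classical. It is related to Reznick's proof of Bombieri's inequality \cite{Re93}, and a dual form appears in \cite{Jo13}.

\begin{Lem}\label{lem:poly}
$M$ is PSD of rank at most $p+q-1$, and $M^\Gamma$ is positive definite.
\end{Lem}

\begin{proof}
The first assertion is clear. Let $\nu$ be the Gaussian measure on $\mathbb C$ with $\int z^k\bar z^l\,d\nu=k!\,\delta_{kl}$. Then $M(f,g;\tilde f,\tilde g)=\int f(z)g(z)\tilde f(\bar z)\tilde g(\bar z)\,d\nu$. Exchanging $g$ and $\tilde g$ gives
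\[
M^\Gamma(f,g;\tilde f,\tilde g)=\int f(z)g(\bar z)\;\overline{\tilde f(z)\tilde g(\bar z)}\,d\nu .
\]
So $M^\Gamma$ is the matrix of inner products of the linearly independent functions $z^i\bar z^j$ in $L^2(\nu)$.
\end{proof}

\begin{Prop}[The tensor product]\label{prop:tensor}
Let $Z\subset\R^b\times\R^b$ be separating and $p,q\ge1$. There are $pb\times qb$ SOS forms $P$ and $R$ such that $P$ is rigid and
\[
\sos(P)\ge pq\,(b^2-|Z|),\qquad \sos(R)+\sos(P+R)\le(p+q-1)\,b^2 .
\]
\end{Prop}

\begin{proof}
Let $B$ be the orthogonal projection of $\R^b\otimes\R^b$ whose kernel is spanned by the $x\otimes y$ with $(x,y)\in Z$. Identify $(\R^p\otimes\R^b)\otimes(\R^q\otimes\R^b)$ with $(\R^p\otimes\R^q)\otimes(\R^b\otimes\R^b)$. Partial transposition then acts on each factor of a Kronecker product. Let $P$ be the form with Gram matrix
\[
G=(M+M^\Gamma)\otimes B .
\]
By Lemma~\ref{lem:poly}, $G$ is PSD of rank $pq\rank B\ge pq(b^2-|Z|)$.

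\noindent\textbf{Rigidity.}
The form $P$ vanishes at $(\xi,\eta)=(f\otimes x,\,g\otimes y)$ for all $f$, $g$ and $(x,y)\in Z$. Let $A$ be a relation with $A(\xi,\eta;\cdot,\cdot)=0$ at all these zeros. By symmetry and $A^\Gamma=-A$, we also have
\[
A(\cdot,\cdot\,;\xi,\eta)=A(\xi,\cdot\,;\cdot,\eta)=A(\cdot,\eta;\xi,\cdot)=0 .
\]
Hence, for any fixed $f,g,\tilde f,\tilde g$, the quadrilinear form
\[
T(x,y;x',y')=A(f\otimes x,\,g\otimes y;\,\tilde f\otimes x',\,\tilde g\otimes y')
\]
satisfies (C1)--(C4) for $Z$ and is zero. Thus $A=0$, and $\sos(P)=\rank G$.

\noindent\textbf{A Gram matrix of small rank.}
Put $G'=M\otimes(B+B^\Gamma)$. The difference $G-G'=M^\Gamma\otimes B-M\otimes B^\Gamma$ changes sign under $\Gamma$, so $G'$ is also a Gram matrix of $P$. Its rank is at most $(p+q-1)b^2$. Write $G'=G_+-G_-$ with $G_\pm$ PSD and $\rank G_++\rank G_-=\rank G'$. Let $R$ be the form of $G_-$. Then $G_+$ is a Gram matrix of $P+R$.
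\end{proof}

\section{Replacing Many Squares by One}

Proposition~\ref{prop:tensor} lowers the rank by adding a number of squares that grows linearly with the format. We now attach an auxiliary form in new variables, in such a way that one monomial square supplies all of them.

\begin{Prop}\label{prop:lock}
Let $P(x,y)$ be a rigid SOS form and $R=\ell_1^2+\dots+\ell_K^2$, with $\ell_s$ bilinear in $(x,y)$. Let $u,v\ge1$ satisfy $uv\ge K$. Introduce new $x$-variables $f=(f_0,\dots,f_u)$ and new $y$-variables $g=(g_0,\dots,g_v)$. There are bilinear forms $w_s(f,g)$ and an SOS form $S(f,g)$ such that
\[
\widehat P=P+2\sum_{s=1}^K(\ell_s-w_s)^2+S
\]
satisfies
\[
\sos(\widehat P)\ge\sos(P),\qquad \sos(\widehat P+f_u^2g_v^2)\le\sos(P+R)+K+(u+1)(v+1).
\]
\end{Prop}

\begin{proof}
Regard $f$ and $g$ as polynomials, and put $N=u+v$, so that $c_N=f_ug_v$. Choose distinct real numbers $\alpha_1,\dots,\alpha_u,\beta_1,\dots,\beta_v$, and write
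\[
f^*=\prod_i(t-\alpha_i),\qquad g^*=\prod_j(t-\beta_j),\qquad f^*g^*=\sum_{k=0}^Nh_kt^k .
\]
Let $S_0=\sum_{k<N}(c_k-h_kc_N)^2$. It vanishes at the $uv$ pairs
\[
f^{ij}=f^*\,\frac{t-\beta_j}{t-\alpha_i},\qquad g^{ij}=g^*\,\frac{t-\alpha_i}{t-\beta_j},
\]
since $f^{ij}g^{ij}=f^*g^*$. The bilinear form $f(\alpha_i)g(\beta_j)$ is nonzero at $(f^{ij},g^{ij})$ and zero at all the other pairs. So the tensors $f^{ij}\otimes g^{ij}$ are linearly independent. Call $K$ of them $\zeta_1,\dots,\zeta_K$.

Among the tensors $x\otimes y$ of real zeros of $P$, choose $z_1,\dots,z_I$ that span them all. Factor the $I\times K$ matrix $(\ell_s(z_i))$ as $UD$, where $U$ has $K'\le K$ orthonormal columns. Choose bilinear forms $w_s$ with $w_s(\zeta_t)=D_{ts}$ for $t\le K'$, and put $\xi_i=\sum_{t\le K'}U_{it}\zeta_t$. Then
\begin{equation}\label{eq:match}
w_s(\xi_i)=\ell_s(z_i),\qquad (c_k-h_kc_N)(\xi_i)=0,\qquad \sum_i\xi_i\xi_i^\top=\sum_{t\le K'}\zeta_t\zeta_t^\top .
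\end{equation}
Define $\widehat P$ with $S=\gamma S_0$, where $\gamma>0$ is chosen below.

\noindent\textbf{Upper bound (with the added square).}
Expanding gives
\[
\widehat P+\gamma c_N^2=(P+R)+\sum_s(\ell_s-2w_s)^2+\Bigl[\gamma\,(S_0+c_N^2)-2\sum_sw_s^2\Bigr].
\]
The form $S_0+c_N^2$ is a positive definite quadratic form in $c_0,\dots,c_N$. It is therefore an SOS form plus a positive multiple of $\sum_kk!\,c_k^2$. By Lemma~\ref{lem:poly}, it has a positive definite Gram matrix. For large $\gamma$ so does the bracket, which is then a sum of $(u+1)(v+1)$ squares. Fix such a $\gamma$.

\noindent\textbf{Lower bound (without it).}
Let $G$ be the PSD Gram matrix of $P$, and let $\widehat G_0$ be the PSD Gram matrix of $\widehat P$ given by its definition. Let $\widehat G$ be any PSD Gram matrix of $\widehat P$. Since $\widehat P$ is a block form with blocks $(x,y)$ and $(f,g)$, Lemma~\ref{lem:block}(a) gives
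\[
\widehat G=\widehat G_0+(A\oplus A'),
\]
with relations $A$ in $(x,y)$ and $A'$ in $(f,g)$. By \eqref{eq:match}, the vectors $\omega_i=z_i\oplus\xi_i$ lie in $\ker\widehat G_0$, and
\[
\sum_i\omega_i^\top\widehat G\,\omega_i=\sum_iz_i^\top Az_i+\sum_{t\le K'}\zeta_t^\top A'\zeta_t=0 .
\]
The last equality holds because the $z_i$ and $\zeta_t$ are product tensors. As $\widehat G$ is PSD, we get $\widehat G\omega_i=0$, and hence $Az_i=0$ for all $i$. Rigidity of $P$ gives $A=0$. The $(x,y)$ diagonal block of $\widehat G$ is thus $G+2\sum_s\ell_s\ell_s^\top$, whose rank is at least $\rank G=\sos(P)$.

Finally, replace $f$ by $f/\sqrt\gamma$. This preserves both ranks and turns $\gamma c_N^2$ into $f_u^2g_v^2$.
\end{proof}

\section{A One-Square Drop from Nearly Maximal to Linear Rank}

\begin{Thm}[A one-square drop]\label{thm:main}
Let $d\ge10$ be even and $m\ge n\ge5d^4$. There is an $m\times n$ SOS biquadratic form $P$ with
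\[
\sos(P)\ge\Bigl(\frac1{\sqrt2}-\frac6d\Bigr)mn
\qquad\text{and}\qquad
\sos(P+x_1^2y_1^2)\le7d^2m .
\]
\end{Thm}

\begin{proof}
Put $b=d^2$ and
\[
p=\Bigl\lfloor\frac{(1-1/d)m}b\Bigr\rfloor,\qquad q=\Bigl\lfloor\frac{(1-1/d)n}b\Bigr\rfloor,\qquad u=\Bigl\lfloor\frac md\Bigr\rfloor-1,\qquad v=4d^3 .
\]
Apply Proposition~\ref{prop:tensor} to the set of Lemma~\ref{lem:sep}. We obtain a rigid form $P_1$ and an SOS form $R$, say of rank $K$, with
\[
K+\sos(P_1+R)\le(p+q)b^2\le2d^2m .
\]
Since $u\ge m/(2d)$, we have $uv\ge2d^2m\ge K$. Let $P$ be the form $\widehat P_1$ of Proposition~\ref{prop:lock}. It uses $pb+u+1\le m$ variables of the first kind and $qb+v+1\le n$ of the second. Rename $f_u$ and $g_v$ as $x_1$ and $y_1$, and leave any remaining variables unused.

\noindent\textbf{Upper bound.}
We have $\sos(P+x_1^2y_1^2)\le2d^2m+(m/d)(4d^3+1)\le7d^2m$.

\noindent\textbf{Lower bound.}
Since $m,n\ge d^3$, we have $pb\ge(1-2/d)m$ and $qb\ge(1-2/d)n$. Therefore
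\[
\sos(P)\ge pq\,b^2\Bigl(\frac1{\sqrt2}-\frac3d\Bigr)\ge\Bigl(1-\frac4d\Bigr)\Bigl(\frac1{\sqrt2}-\frac3d\Bigr)mn\ge\Bigl(\frac1{\sqrt2}-\frac6d\Bigr)mn .\qedhere
\]
\end{proof}

Both sides of the theorem are sharp in the following sense.

\begin{Cor}\label{cor:sharp}
Let $P$ range over SOS biquadratic forms and $\ell$ over bilinear forms.
\begin{enumerate}
\item[(a)] In the format $m\times n$, as $\min\{m,n\}\to\infty$,
\[
\max\bigl(\sos(P)-\sos(P+\ell^2)\bigr)=\Bigl(\frac1{\sqrt2}+o(1)\Bigr)mn=(1-o(1))\,\BSR(m,n).
\]
\item[(b)] If $m\ge n$ and $\sos(P)\ge cmn$, then $\sos(P+\ell^2)\ge cm$.
\item[(c)] Over all formats, $\max\{\sos(P):\sos(P+\ell^2)\le r\}=\Theta(r^2)$ as $r\to\infty$.
\end{enumerate}
\end{Cor}

\begin{proof}
For (a), assume $m\ge n$ and take the largest even $d$ with $5d^4\le n$. Theorem~\ref{thm:main} gives a drop of at least $mn/\sqrt2-O(mn^{3/4})$. The drop is at most $\BSR(m,n)$, which is bounded by \eqref{eq:max}. Part (b) and the upper bound in (c) follow from Proposition~\ref{prop:limit}. For the lower bound in (c), take $d=10$ and $m=n=\lfloor r/700\rfloor$. For large $r$ this gives $\sos(P)\ge n^2/10$.
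\end{proof}

We next compare these forms with the $y$-deficient forms of \cite{XCQ26}.

\begin{Cor}[One cross term]\label{cor:cross}
Let $d,m,n$ and $P$ be as in Theorem~\ref{thm:main}. With new variables $x_0,y_0$, put
\[
\widetilde P=P+(x_0y_0+x_1y_1)^2 .
\]
Then $\sos(\widetilde P)=\sos(P)+1$. Setting $y_0=0$ gives a form of SOS rank at most $7d^2m$. Deleting the term $2x_0x_1y_0y_1$ gives a $y$-deficient form of SOS rank at most $7d^2m+1$.
\end{Cor}

\begin{proof}
For $i,j\ge1$, the terms $x_0^2y_j^2$ and $x_i^2y_0^2$ are absent from $\widetilde P$. Hence every representation has the shape $\sum_k(a_kx_0y_0+\varphi_k)^2$, with $\varphi_k$ free of $x_0$ and $y_0$. Comparing coefficients gives $\sum_k a_k^2=1$ and $\sum_k a_k\varphi_k=x_1y_1$. After an orthogonal change of the summands, the first square is $(x_0y_0+x_1y_1)^2$ and the others represent $P$. This proves the first assertion. The other two forms are $P+x_1^2y_1^2$ and $P+x_1^2y_1^2+x_0^2y_0^2$.
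\end{proof}

Theorem~\ref{thm:main} needs large $n$. For any fixed $n\ge3$, a smaller starting rank can be brought down almost to $m$.

\begin{Thm}[A fixed number of columns]\label{thm:fixed}
For every $n\ge3$ there is a constant $C_n$ such that, for every $m$, some $m\times n$ SOS form $P$ satisfies
\[
\sos(P)\ge\lceil n/2\rceil\,m-C_n\qquad\text{and}\qquad\sos(P+x_1^2y_1^2)\le m+C_n .
\]
\end{Thm}

\begin{proof}
Put $k=\lceil n/2\rceil$, $\lambda=2^k$, $K=\lambda k$ and $J=\lfloor(m-K-1)/\lambda\rfloor$. We may assume $J\ge1$, since smaller $m$ are covered by $P=0$ and a large $C_n$. For $x^{(j)}\in\R^\lambda$ and $y^{(j)}\in\R^k$, let
\[
R=\frac1J\,\Bigl|\sum_{j=1}^Jx^{(j)}\otimes y^{(j)}\Bigr|^2,\qquad P_1=\sum_{j=1}^J|x^{(j)}|^2|y^{(j)}|^2-R .
\]
The form $R$ is a sum of $K$ squares. The form $P_1$ is a block form with a Gram matrix that is an orthogonal projection of rank $(J-1)K$. It vanishes whenever all $x^{(j)}$ are equal and all $y^{(j)}$ are equal. So Lemma~\ref{lem:block}(a) shows that $P_1$ is rigid.

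There are $k$ pairwise anticommuting real symmetric involutions $E_1,\dots,E_k$ of order $\lambda$. They give the Hurwitz--Radon identity $|x|^2|y|^2=|\sum_iy_iE_ix|^2$ on $\R^\lambda\times\R^k$. Hence $\sos(P_1+R)\le J\lambda$.

Apply Proposition~\ref{prop:lock} with $u=K$ and $v=1$. The result $\widehat P_1$ is a block form with one more block $(f,g)\in\R^{K+1}\times\R^2$. Since $2\le k$ and $2k-n\le1$, generic linear substitutions $y^{(j)}=B_jy$ and $g=B_0y$, with $y\in\R^n$, satisfy the hypothesis of Lemma~\ref{lem:block}(b). Let $P$ be the substituted form. It uses $J\lambda+K+1\le m$ variables of the first kind. Choose coordinates with $f_K=x_1$ and $g_1=y_1$. Then
\[
\sos(P)\ge(J-1)K\ge k(m-K-1-2\lambda)
\]
and $\sos(P+x_1^2y_1^2)\le J\lambda+K+2(K+1)\le m+2K+1$.
\end{proof}

\section{Conclusion}

One added square can raise the SOS rank of a biquadratic form by one, but it can lower the rank by $(1-o(1))\BSR(m,n)$ when both dimensions are large. The rank that remains is always at least the square root of the original rank, and this order is attained. The added square can be a monomial, and a single cross term can separate a form of nearly maximal rank from a $y$-deficient form of linear rank.

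The following questions remain open.

\begin{enumerate}
\item \textbf{An absolute constant.} Theorem~\ref{thm:main} goes from $(1/\sqrt2-\varepsilon)mn$ to $O(m/\varepsilon^2)$. Can the dependence on $\varepsilon$ in the second bound be removed?

\item \textbf{The quadratic constant.} The two sides of Corollary~\ref{cor:sharp}(c) have very different constants. What is the correct one?

\item \textbf{A fixed number of columns.} For $n\ge3$, the supremum of $\sos(P)/\sos(P+\ell^2)$ over nonzero SOS forms with $n$ columns lies between $\lceil n/2\rceil$ and $n$, by Theorem~\ref{thm:fixed} and Proposition~\ref{prop:limit}. Its exact value is not determined here.
\end{enumerate}

\end{document}
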